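# A Strongly Polynomial Network Simplex Method for Minimum Cost Flows with Any Fixed Number of Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a deterministic pivoting rule for the minimum cost flow problem with $k$ budget constraints on a graph with $n$ nodes and $m$ edges. From any feasible basis structure, it reaches an optimal one within $(2k)^{O(\sqrt k)}\,n^6m$ primal simplex pivots, degenerate ones included. This bound does not depend on the numerical data, and its exponents of $n$ and $m$ do not depend on $k$. Each pivot is determined in polynomial time, and the whole algorithm is strongly polynomial for every fixed $k$. For $k=1$, this replaces the pseudo-polynomial running time of Holzhauser, Krumke, and Thielen by a strongly polynomial one. We also show that a sequence of $(2k)^{O(\log 2k)}\,n^6m$ pivots always exists.

## 1. Introduction

In this paper, we study the network simplex method for minimum cost flows with budgets. Besides its costs, each unit of flow on an edge incurs $k$ kinds of usage fees, and the total fee of each kind is limited. Such constraints arise when a flow consumes several resources, or when all but one of the objectives of a multicriteria flow problem are turned into constraints. The case $k=1$ is the *budget-constrained minimum cost flow problem*.

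Without budgets, Orlin (1997) gave a primal network simplex algorithm with $O(nm^2\log n)$ pivots. Already one budget destroys the total unimodularity of the constraint matrix. Pivot bounds in terms of subdeterminants, such as those of Dadush and Hähnle (2016), then depend on the magnitude of the fees. For general linear programs, quasi-polynomial pivot sequences exist (Kalai and Kleitman, 1992; Kalai, 1992b). Recently, Sanità (2026) obtained polynomial pivot sequences for 0/1-polytopes, a class that does not include the polytopes considered here.

Other methods are known to solve the problem in strongly polynomial time. This was shown by Norton et al. (1992) for every fixed $k$, and Holzhauser et al. (2016a) gave combinatorial algorithms for $k=1$. Recent preprints establish strong polynomiality for all linear programs (cf. Li et al., 2026, who improve on an algorithm of OpenAI). These results do not bound the number of simplex pivots on the given instance.

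Network simplex algorithms with one side constraint go back to Glover et al. (1978). The work closest to ours is that of Holzhauser et al. (2016b). For $k=1$, their main theorem gives a running time of
$$O(n^4m^2\,\mathcal C\mathcal U\mathcal B^2\log(m\mathcal C\mathcal U\mathcal B)),$$
with $O(m)$ time per pivot. Here, $\mathcal C$, $\mathcal U$, and $\mathcal B$ are the largest absolute cost, capacity, and fee.

We remove the dependence on these three numbers and allow any number of budgets. Our rule performs $(2k)^{O(\sqrt k)}\,n^6m$ pivots. For every fixed $k$, this is $O(n^6m)$ and the running time is strongly polynomial. The running time remains polynomial for $k=O((\log n/\log\log n)^2)$. The rule looks ahead by solving auxiliary linear programs, and its constants are large. It is thus a result on the complexity of the network simplex method, and it does not outperform the algorithms of the other kinds mentioned above.

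The proof combines two ingredients. First, a $p$-dimensional face of the feasible region has at most $6(p+k)$ facets, so it cannot contain many vertices that are pairwise far apart. The idea of exploiting such a property is due to Kalai (1992a), who proved the existence of polynomial paths on polytopes whose $p$-dimensional faces have $O(p)$ facets. Second, we make this idea algorithmic by means of the parametric path of Gass and Saaty (1955). That path may be exponentially long, but we can search it for a few intermediate targets and connect them recursively within smaller faces.

## 2. Notation and Definitions

Let $G=(V,E)$ be a connected directed multigraph with $n$ nodes and $m$ edges, where loops are allowed. Let $A$ be its incidence matrix with one row deleted, and let the $k\ge1$ rows of $D$ contain the usage fees. We consider the linear program
$$\min\ c(x):=\sum_{e\in E}c_ex_e\quad\text{s.t.}\quad Ax=a,\quad Dx=B,\quad 0\le x\le u. \tag{1}$$
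All data are integral, and costs and fees may have arbitrary signs. A budget *inequality* is modeled by a slack variable, that is, by a loop with cost zero whose capacity exceeds every possible slack. These at most $k$ loops do not affect the asymptotic bounds above.

Let $M=\binom AD$ and $\rho:=n-1+k$. A *basis structure* is a partition $(L,S,U)$ of $E$ such that the columns in $S$ form a nonsingular $\rho\times\rho$ matrix $M_S$. Its *basic solution* solves the equations in (1) with the edges in $L$ at their lower bounds and those in $U$ at their upper bounds. The structure is *feasible* if this solution is feasible.

**Assumption 1.** A feasible basis structure $(L^0,S^0,U^0)$ is given, and $m>\rho$.

If $m=\rho$, there is nothing to optimize. For circulations with budget inequalities and $B\ge0$, the zero flow provides an initial structure, in which $S^0$ consists of a spanning tree and the slack loops.

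A *simplex pivot* selects an entering edge in $L$ with negative reduced costs or in $U$ with positive reduced costs. It moves this edge away from its bound and adjusts the flow on $S$, and an edge that blocks this movement becomes the leaving edge. A feasible structure without a possible entering edge is *optimal*. For $k=1$ and a tight budget, $S$ is a spanning tree plus an edge that closes a cycle of nonzero fee. These are exactly the basis structures and pivots of Holzhauser et al. (2016b).

We handle degeneracy by the classical perturbation method. Number the edges $1,\dots,m$ such that $S^0=\{1,\dots,\rho\}$. Let $W\ge1$ bound the absolute values of all data, and set
$$H:=(2mW)^{3m},\qquad \varepsilon:=\frac1{3H}.$$
Since $H\varepsilon/(1-\varepsilon)<1$, we have:

$(*)$ *A nonzero polynomial with integral coefficients of absolute value at most $H$ has, at $\varepsilon$, the sign of its nonzero coefficient of lowest order.*

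The *perturbed problem* minimizes $c$ over
$$P:=\{x:\ Ax=a,\ Dx=B,\ -\varepsilon^e\le x_e\le u_e+\varepsilon^e\text{ for all }e\in E\}.$$
Its data have polynomial encoding length and can be computed in strongly polynomial time. It suffices to solve this problem:

**Lemma 1.** *The perturbed problem is nondegenerate, and $(L^0,S^0,U^0)$ is feasible for it. Its feasible structures, simplex pivots, and optimal structures are also feasible structures, simplex pivots, and optimal structures of (1).*

*Proof.* Fix a basis structure and an edge $e\in S$. Consider the slack of the perturbed basic solution in either bound of $e$, multiplied by $|\det M_S|$. By Cramer's rule, this is an integral polynomial in $\varepsilon$ with coefficients of absolute value at most $3(mW)^{m+1}\le H$. Its constant term is $|\det M_S|$ times the unperturbed slack. The coefficient of $\varepsilon^e$ is $|\det M_S|>0$, and all further terms belong to powers $\varepsilon^f$ with $f\notin S$.

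By $(*)$, the slack is nonzero, and it can only be positive if the unperturbed slack is nonnegative. For the initial structure, the constant term is nonnegative and $e<f$ for all $f\notin S^0$, so the slack is positive.

Reduced costs and pivot directions do not depend on the bounds. Both structures involved in a perturbed pivot are feasible for (1). The second unperturbed solution arises from the first by following the pivot direction until the leaving edge attains the bound toward which it moves. Hence, this edge is also blocking in (1). ∎

Thus, $P$ is a simple polytope whose vertices correspond to its feasible basis structures. A simplex pivot is a step to an adjacent vertex of strictly smaller cost. We denote the initial vertex by $x^0$.

For a vertex $x$, let $I(x)$ be the set of its $m-\rho$ tight bounds. The smallest face $F(x,y)$ that contains two vertices $x,y$ is obtained by keeping the bounds in $I(x)\cap I(y)$ tight. Its dimension is
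$$\Delta(x,y):=|I(x)\setminus I(y)|.$$
The function $\Delta$ is a metric, and $\Delta(x,y)=1$ holds exactly for adjacent vertices. Each vertex of a $p$-dimensional face $F$ lies on $p$ facets of $F$, and two vertices $x,y\in F$ share $p-\Delta(x,y)$ of them.

We use the following known result as a subroutine:

**Fact 1.** *An optimal vertex for a rational linear objective over a face of $P$ can be computed in polynomial time (Khachiyan, 1979). For every fixed $k$, it can be computed in strongly polynomial time, since the problem is a minimum cost flow problem with $k$ additional constraints (Norton et al., 1992; see also Li et al., 2026, Theorem 1).*

## 3. Network Simplex Pivots

Define auxiliary costs by $w_e:=\varepsilon^e$ for $e\in L^0$, $w_e:=-\varepsilon^e$ for $e\in U^0$, and $w_e:=0$ for $e\in S^0$. Then $x^0$ minimizes $w$ over $P$.

For a face $F$, let $\Pi(F)$ be the sequence of all vertices of $F$ that minimize $w+tc$ over $F$ for some $t\in\mathbb R$, ordered by decreasing cost $c$. We call it the *parametric path* of $F$, which is justified by the following lemma:

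**Lemma 2.** *The map $x\mapsto(c(x),w(x))$ sends $\Pi(F)$ bijectively to the corners of the lower boundary of the image of $F$. Consecutive vertices of $\Pi(F)$ are joined by a simplex pivot. The last vertex minimizes $(c,w)$ lexicographically over $F$.*

*Proof.* A nonzero vector $h\in\ker M$ has a nonzero entry outside of $S^0$. If $h$ is integral and $\|h\|_\infty\le H$, then $(*)$ yields $w(h)\ne0$. Each edge direction of $P$ can be scaled to an integral vector with entries of absolute value at most $(mW)^m$.

Let $F_t$ be the face of minimizers of $w+tc$ over $F$. For an edge direction $g$ of $F_t$, we have $w(g)+tc(g)=0$ and $w(g)\ne0$, so $c(g)\ne0$. Suppose that $F_t$ has two independent edge directions $g,g'$, scaled as above. Then $h:=c(g')g-c(g)g'$ is nonzero and integral, with $\|h\|_\infty\le2(mW)^{2m+1}\le H$. It satisfies $c(h)=0$ and hence $w(h)=0$, a contradiction.

So each $F_t$ is a vertex or an edge of $P$ on which $c$ is not constant. The images of the faces $F_t$ are precisely the corners and sides of the lower boundary, which proves the claims. ∎

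We call $(x,y)$ an *admissible pair* if $x$ strictly precedes $y$ on $\Pi(F(x,y))$. A minimizer over a face remains a minimizer over each smaller face that contains it. This gives:

**Corollary 1.** *If $x$ strictly precedes $y$ on $\Pi(F)$ for some face $F$, then $(x,y)$ is admissible.* ∎

Consequently, we can pivot from $x$ to exactly the vertex $y$ without leaving $F(x,y)$, even if $\Pi(F)$ leaves this face in between.

We next show how to search a parametric path without traversing it. We use the chord rule (cf. Eisner and Severance, 1976; Rote, 1992). The strongly polynomial estimate is a variant of a lemma of Goemans that appears in Radzik (1992).

**Lemma 3.** *Let $X$ be a set of vertices with a strongly polynomial membership test. Let $x\in X$ precede $y\notin X$ on $\Pi(F)$. Then we can find vertices $z\in X$ and $z'\notin X$ with $\Delta(z,z')=1$ that occur in this order on the part of $\Pi(F)$ from $x$ to $y$. This takes polynomial time, and strongly polynomial time if $k$ is fixed.*

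*Proof.* Start with $(z,z'):=(x,y)$. As long as $\Delta(z,z')>1$, compute a vertex $v$ that minimizes $w+tc$ over $F$ for
$$t:=\frac{w(z')-w(z)}{c(z)-c(z')}.$$
The vertices $z,z'$ have the same value for this objective and are not consecutive on $\Pi(F)$. Hence, $v$ lies strictly between them. Replace $z$ by $v$ if $v\in X$, and replace $z'$ by $v$ otherwise. By Fact 1, it remains to bound the number of iterations.

In iteration $i$, let $\alpha_i$ be the area in the $(c,w)$-plane between the chord $zz'$ and the lower boundary. Let $\theta_i>0$ be the area of the triangle $zvz'$. The region contains the triangle. It is contained in the parallelogram bounded by the chord, its parallel through $v$, and the lines $c=c(z)$ and $c=c(z')$. Therefore,
$$\alpha_i/2\le\theta_i\le\alpha_i\qquad\text{and}\qquad\alpha_{i+1}\le\alpha_i-\theta_i\le\alpha_i/2,$$
and consequently
$$\theta_j\le\theta_i/2\quad\text{for all }j\ge i+2. \tag{2}$$
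The $\theta_i$ are positive rationals of polynomial encoding length, so the number of iterations is polynomial.

For the second bound, regard the entries of $a,B,D,c,w$ and the perturbed bounds as $O(m^2)$ variables. By Cramer's rule, the coordinates of a vertex have the common denominator $\det M_S$, which has degree at most $k$ in these variables. The numerators have degree at most $k+1$. Moreover, $2\theta_i$ is the absolute value of the determinant with rows $(1,c(\cdot),w(\cdot))$ for $z,v,z'$. So $\theta_i$ is a quotient of two polynomials of degree at most $3k+4$ whose coefficients are integers of absolute value at most some $Z=m^{O(m)}$.

Let $\xi\in\mathbb R^\mu$ list the values of all $\mu=m^{O(k)}$ monomials of degree at most $3k+4$. Each $\theta_i$ is then a quotient of two elements of
$$Y:=\{h^{\mathsf T}\xi:\ h\in\mathbb Z^\mu,\ \|h\|_\infty\le Z,\ h^{\mathsf T}\xi>0\}.$$
Put $R:=\mu\cdot\mu!\,Z^\mu$. Consider elements $h_1^{\mathsf T}\xi,h_2^{\mathsf T}\xi,\dots$ of $Y$, each of which is more than $R$ times the next one. We claim that the vectors $h_j$ are linearly independent. Otherwise, some $h_j$ is a combination of at most $\mu$ independent later vectors. By Cramer's rule, the coefficients have absolute value at most $\mu!\,Z^\mu$. This gives $h_j^{\mathsf T}\xi\le R\,h_{j+1}^{\mathsf T}\xi$, a contradiction.

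Such a sequence thus has at most $\mu$ elements. By repeatedly selecting the largest uncovered element, we cover $Y$ with at most $\mu$ intervals of the form $[s/R,s]$. The areas $\theta_i$ therefore lie in $\mu^2$ intervals of the form $[s/R^2,s]$. By (2), there are $O(\mu^2\log R)=m^{O(k)}$ iterations. Each parameter $t$ is computed from two vertices of $P$, so all numbers keep polynomial encoding length. ∎

## 4. Intermediate Targets

We now show how to split an admissible pair into a few admissible pairs of smaller distance. The network structure enters through the following observation:

**Lemma 4.** *Every $p$-dimensional face $F$ of $P$ has at most $6(p+k)$ facets.*

*Proof.* In the system $Ax=a$, fix each edge that has a bound which is tight on all of $F$. The solution space has dimension at most $p+k$, since adding the $k$ budget equations yields the affine hull of $F$.

Simplify the system as long as possible by the following steps. Delete an equation without variables. Use an equation with one variable to fix that variable. Use an equation with two variables to express one by the other, and substitute. Each variable occurs in at most two equations initially, and all steps preserve this property.

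In the end, there are $m'$ variables and $n'$ equations with at least three variables each. Hence, $3n'\le2m'$ and
$$p+k\ge m'-n'\ge m'/3.$$
On $F$, each edge flow is constant or an affine function of a single remaining variable. A facet of $F$ is the set on which some nonconstant edge flow attains its minimum or maximum over $F$. It is thus also the set on which one of the remaining variables does so. This leaves at most $2m'\le6(p+k)$ facets. ∎

**Corollary 2.** *Let $z_0,\dots,z_{K-1}$ be vertices of a face of dimension $p\ge1$, and let $\omega$ be a probability vector. Then*
$$\sum_{i,j}\omega_i\omega_j\,\Delta(z_i,z_j)\le p-\frac{p^2}{6(p+k)}.$$

*Proof.* Let $\chi_i$ be the incidence vector of the facets of the face that contain $z_i$. Then $\Delta(z_i,z_j)=p-\chi_i^{\mathsf T}\chi_j$, so the left-hand side equals $p-\|\sum_i\omega_i\chi_i\|_2^2$. The vector $\sum_i\omega_i\chi_i$ has at most $6(p+k)$ entries, which sum to $p$. The claim follows from the Cauchy–Schwarz inequality. ∎

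A *profile* for $p$ is a list of integers $q_1,\dots,q_{K-1}\in\{1,\dots,p-1\}$ such that, with $q_0:=0$, some probability vector $(\omega_0,\dots,\omega_{K-1})$ satisfies
$$\sum_{i,j}\omega_i\omega_j\,q_{|i-j|}>p-\frac{p^2}{6(p+k)}. \tag{3}$$
By Corollary 2, no $p$-dimensional face contains vertices $z_0,\dots,z_{K-1}$ with $\Delta(z_i,z_r)\ge q_{r-i}$ for all $i<r$. Our rule tries to construct such vertices and obtains its targets when the construction stops:

**Lemma 5.** *Let $(x,y)$ be admissible, and let $q_1,\dots,q_{K-1}$ be a profile for $p=\Delta(x,y)$. With fewer than $K$ applications of Lemma 3, we can find vertices $x=y_0,y_1,\dots,y_\ell=y$ and positive integers $j_1,\dots,j_\ell$ such that each pair $(y_{s-1},y_s)$ is admissible and*
$$\Delta(y_{s-1},y_s)\le q_{j_s}\quad(1\le s\le\ell),\qquad j_1+\dots+j_\ell\le K-1.$$

*Proof.* We construct vertices $z_0:=x,z_1,\dots$ that occur in this order on $\Pi(F(x,y))$. In step $r=1,\dots,K-1$, let
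$$X_r:=\{z:\ \Delta(z_i,z)\le q_{r-i}\text{ for some }i<r\}. \tag{4}$$
If $y\in X_r$, set $z_r:=y$ and stop. Otherwise, apply Lemma 3 to $z_{r-1}\in X_r$ and $y\notin X_r$. This yields a vertex $z_r\in X_r$ with a neighbor $z'\notin X_r$. By the triangle inequality,
$$\Delta(z_i,z_r)\ge\Delta(z_i,z')-1\ge q_{r-i}\quad\text{for all }i<r. \tag{5}$$
In particular, $z_r\ne z_{r-1}$. Since (5) cannot hold for all $r\le K-1$, the construction stops with $z_r=y$ for some $r\le K-1$.

Each constructed $z_r$ with $r\ge1$ lies in $X_r$, so it has a predecessor $z_i$ with $i<r$ and $\Delta(z_i,z_r)\le q_{r-i}$. Follow the predecessors from $y$ back to $x$, and let the $j_s$ be the index differences. The resulting pairs are admissible by Corollary 1. ∎

We use one profile for faces that are large compared to $k$ and another one for smaller faces. The weights for the first one come from the classical equilibrium density of Pólya and Szegő (1931).

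**Lemma 6.** *There are absolute integer constants $K_0$ and $\kappa$ such that the following holds with $N:=6(\kappa+1)k$.*

*(a) If $p>\kappa k$, then $q_j:=\lfloor p\,(j/K_0)^{1/7}\rfloor$ for $1\le j<K_0$ is a profile for $p$.*

*(b) If $\sqrt{2N}\le p\le\kappa k$, then $q_j:=p-\lfloor p^2/(2N)\rfloor$ for $1\le j<\lceil2N/p\rceil$ is a profile for $p$.*

*Proof.* (a) Let $\nu$ be the probability measure on $[0,1]$ with density proportional to $(t(1-t))^{-4/7}$. The continuous function
$$\Phi(s):=\int_0^1|s-t|^{1/7}\,d\nu(t)$$
is constant on $[0,1]$. Indeed, for $0<s<1$, the substitution $t=sv/(1-s+sv)$ turns $\Phi'(s)$ into a multiple of
$$\int_0^\infty\operatorname{sgn}(1-v)\,|1-v|^{-6/7}\,v^{-4/7}\,dv.$$
This integral converges absolutely and changes its sign under $v\mapsto1/v$, so it vanishes. Evaluating $\Phi(0)$ by the beta integral, we obtain
$$\sigma:=\iint|s-t|^{1/7}\,d\nu(s)\,d\nu(t)=\frac{\Gamma(4/7)\,\Gamma(6/7)}{\Gamma(3/7)}>\frac{1.5585\cdot1.1057}{2.0676}>0.8334>\frac56 .$$

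For $\omega_i:=\nu([i/K,(i+1)/K])$, the sum $\sum_{i,j}\omega_i\omega_j(|i-j|/K)^{1/7}$ tends to $\sigma$ as $K\to\infty$. Fix a value $K=K_0$ for which it equals $5/6+\eta$ with $\eta>0$, and fix an integer $\kappa\ge\max\{K_0,2/\eta\}$. For $p>\kappa k$, we then have $1\le q_j\le p-1$ and
$$\sum_{i,j}\omega_i\omega_jq_{|i-j|}\ \ge\ \frac{5p}6+\eta p-1\ >\ \frac{5p}6+\frac k6\ \ge\ p-\frac{p^2}{6(p+k)}.$$
The last step uses $p^2/(p+k)\ge p-k$.

(b) Let $q$ be the common value of the $q_j$, and let $K:=\lceil2N/p\rceil$. Since $\sqrt{2N}\le p\le N$, we have $1\le q\le p-1$. With uniform weights, the left-hand side of (3) is
$$q-\frac qK>q-\frac pK\ge p-\frac{p^2}{N}\ge p-\frac{p^2}{6(p+k)},$$
where we used $N\ge6(p+k)$. ∎

## 5. Termination and Running Time

The following procedure pivots from $x$ to $y$ for an admissible pair $(x,y)$.

**Connect$(x,y)$.** Let $F:=F(x,y)$ and $p:=\Delta(x,y)$.

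1. If $p\le\kappa k$ and $p<\sqrt{2N}$, repeat the following until $y$ is reached. Apply Lemma 3 on $\Pi(F)$ to the current vertex and $y$, where $X$ contains only the current vertex, and pivot to the resulting neighbor $z'$.
2. Otherwise, compute $y_0,\dots,y_\ell$ by Lemma 5, using the profile from Lemma 6. Call Connect$(y_{s-1},y_s)$ for $s=1,\dots,\ell$.

The value of $p$ decreases in each recursive call, so the procedure terminates at $y$. Its number of pivots is bounded as follows:

**Lemma 7.** *Connect$(x,y)$ performs at most $\Lambda\,\Delta(x,y)^7$ simplex pivots, where*
$$\Lambda:=N^{3\sqrt{2N}+1}=(2k)^{O(\sqrt k)}.$$

*Proof.* First, let $p\le\kappa k$. The face then has at most $N$ facets and at most $N^p$ vertices. Since costs decrease strictly, a call that uses step 1 performs at most $N^{\sqrt{2N}}$ pivots.

A call that uses step 2 makes at most $2N/p\le N$ recursive calls. Each of them has a distance $p'\le p-p^2/(4N)$, which implies
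$$\frac1{p'}\ge\frac1p+\frac1{4N}.$$
In this range, step 2 is used only if $1/p\le1/\sqrt{2N}$. Hence, at most $2\sqrt{2N}+1$ such calls are nested, and the total number of pivots is at most $\Lambda$.

For $p>\kappa k$, we use induction on $p$. By Lemmas 5 and 6(a), the number of pivots is at most
$$\sum_{s=1}^{\ell}\Lambda\,q_{j_s}^7\le\Lambda p^7\sum_{s=1}^{\ell}\frac{j_s}{K_0}\le\Lambda p^7.\qquad∎$$

To obtain a bound that is linear in the number of edges, we need one more inequality:

**Lemma 8.** *Every vertex $z\in F(x,y)$ satisfies $\Delta(x,z)+\Delta(z,y)\le\Delta(x,y)+2\rho$.*

*Proof.* The left-hand side equals $|I(z)\setminus I(x)|+|I(z)\setminus I(y)|$. It counts each of the $\Delta(x,y)$ bounds in $I(z)\setminus(I(x)\cap I(y))$ once, or twice if the bound is tight at neither $x$ nor $y$.

Suppose that a bound of an edge $e$ is counted twice. If $e$ were nonbasic at both $x$ and $y$, its other bound would be tight at both vertices, and therefore at $z$. This is impossible. So $e$ is basic at $x$ or at $y$, and there are at most $2\rho$ such edges. ∎

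Combining these lemmas yields our main result:

**Theorem 1.** *There is a deterministic pivoting rule that leads from any feasible basis structure of (1) to an optimal one within*
$$(2k)^{O(\sqrt k)}\;n^6m$$
*simplex pivots, degenerate pivots included. Each pivot is determined in time polynomial in the input size, even if $k$ is part of the input. For every fixed $k$, the algorithm performs $O(n^6m)$ pivots and runs in strongly polynomial time.*

*Proof.* By Lemma 1, we may work on $P$. We first determine the last vertex $y$ of $\Pi(P)$. To this end, we minimize $c$, fix the nonbasic edges with nonzero reduced costs, and minimize $w$ over the resulting face. Set $x:=x^0$. If $x=y$, we are done. Otherwise, $(x,y)$ is admissible because $x^0\in\Pi(P)$.

As long as $\Delta(x,y)>3\rho$, apply Lemma 3 on $\Pi(F(x,y))$ with $X:=\{z:\Delta(x,z)\le3\rho\}$. The resulting vertex $z$ has a neighbor outside of $X$, so $\Delta(x,z)=3\rho$. Both $(x,z)$ and $(z,y)$ are admissible by Corollary 1. Call Connect$(x,z)$ and set $x:=z$. Once $\Delta(x,y)\le3\rho$, call Connect$(x,y)$. Since $P$ is nondegenerate, the basis structure of $y$ is optimal.

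Initially, $\Delta(x,y)\le m-\rho$. By Lemma 8, each round reduces this distance by at least $\rho$. So there are at most $m/\rho$ outermost calls of Connect. By Lemma 7 and $\rho\le nk$, the number of pivots is at most
$$\frac m\rho\cdot\Lambda\,(3\rho)^7\le3^7k^6\Lambda\cdot n^6m.$$

The recursion has depth at most $m$, and every call of Connect results in at least one pivot. Hence, Lemma 5 is applied at most $m$ times before the next pivot occurs. Each application needs $O(k)$ searches. Membership in the sets $X$ is tested by comparing basis structures. The time bounds now follow from Lemma 3. ∎

For $k=1$, we obtain the announced improvement of the main theorem of Holzhauser et al. (2016b):

**Corollary 3.** *The budget-constrained minimum cost flow problem admits a deterministic primal network simplex algorithm with $O(n^6m)$ pivots and strongly polynomial running time.* ∎

## 6. Shortest Pivot Sequences

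If we only ask for the existence of a short pivot sequence, the dependence on $k$ becomes quasi-polynomial. For small faces, we use the monotone Kalai–Kleitman bound (Kalai, 1992b). We include its proof to make clear that it yields strictly improving steps even when vertices have equal costs.

**Lemma 9.** *Let $F$ be a face of dimension $p\ge1$ with fewer than $2^j$ facets. From each vertex $x\in F$, a cheapest vertex of $F$ can be reached by at most $(2p)^j$ pivots within $F$.*

*Proof.* Call a facet of $F$ *active* for $x$ if it contains a point that is cheaper than $x$. Let $\mathcal R$ be the set of vertices reachable from $x$ by at most $(2p)^j$ pivots within $F$. By induction on $p+j$, we prove the conclusion under the weaker hypothesis that $\mathcal R$ meets fewer than $2^j$ active facets.

The case $p=1$ is clear. If $p\ge2$ and $j=0$, then $x$ is cheapest, since an improving edge at $x$ would lie in an active facet.

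Let $p\ge2$ and $j\ge1$. By induction, $(2p)^{j-1}$ pivots suffice to reach a cheapest vertex, or to reach any member of some family of at least $2^{j-1}$ active facets. In the latter case, go to a member $F'$ with the smallest minimum cost. Since
$$2(2p)^{j-1}+(2p-2)^j\le(2p)^j,$$
the next two stages stay within $\mathcal R$.

Distinct active facets of $F'$ arise from distinct facets of $F$ that are active for $x$. By induction, we thus reach a cheapest vertex $z$ of $F'$ within $(2p-2)^j$ pivots. No member of the family is active for $z$, so $\mathcal R$ meets fewer than $2^{j-1}$ facets that are active for $z$. By induction, another $(2p)^{j-1}$ pivots suffice. ∎

**Theorem 2.** *From any feasible basis structure of (1), an optimal one can be reached by at most $(2k)^{O(\log2k)}\,n^6m$ simplex pivots.*

*Proof.* Let $\Lambda':=(2\kappa k)^{\lfloor\log_2N\rfloor+1}$. We show by induction on $p$ that, from each vertex $z_0$ of a $p$-dimensional face $F$, at most $\Lambda'p^7$ pivots within $F$ lead to a cheapest vertex of $F$. For $p\le\kappa k$, this follows from Lemmas 4 and 9.

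For $p>\kappa k$, take the profile of Lemma 6(a). For $r=1,\dots,K_0-1$, define $X_r$ by (4), restricted to the vertices of $F$. Choose a cheapest $z\in X_r$ and an index $i<r$ with $\Delta(z_i,z)\le q_{r-i}$. By induction, we can pivot from $z_i$ to a cheapest vertex $z_r$ of $F(z_i,z)$ within $\Lambda'p^7(r-i)/K_0$ steps. It follows that $z_r$ is reachable from $z_0$ within $\Lambda'p^7r/K_0$ steps.

The vertex $z_r$ is again a cheapest element of $X_r$. If it is not cheapest in $F$, it has a cheaper neighbor in $F$, which lies outside of $X_r$. Then (5) holds. This cannot happen for all $r\le K_0-1$, which completes the induction.

Finally, let $y$ be an optimal vertex of $P$, and let $x$ be the current vertex. Choose a cheapest $z\in F(x,y)$ among the vertices with $\Delta(x,z)\le3\rho$. Within $\Lambda'(3\rho)^7$ pivots, we reach a cheapest vertex $x'$ of $F(x,z)$. Unless $x'$ is optimal, it has a cheaper neighbor in $F(x,y)$, which forces $\Delta(x,x')=3\rho$. Lemma 8 then gives $\Delta(x',y)\le\Delta(x,y)-\rho$. As in Theorem 1, at most $m/\rho$ rounds are needed. ∎

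## 7. Conclusion and Future Work

We showed that the primal network simplex method can be made strongly polynomial for any fixed number of budgets. The number of pivots is $O(n^6m)$, and the budgets affect only the constant factor. This factor is $(2k)^{O(\sqrt k)}$ for our pivoting rule and $(2k)^{O(\log2k)}$ for shortest pivot sequences. For a single node with loops, (1) is an arbitrary bounded linear program with $k$ equations. A factor that is polynomial in $k$ would therefore prove the polynomial Hirsch conjecture for polytopes.

It remains open whether an efficient rule attains the bound of Theorem 2, and whether the auxiliary linear programs can be replaced by a pricing step based on node potentials. It would also be desirable to reduce the exponent of $n$, since the pivot bound of Holzhauser et al. (2016b) is still smaller when $k=1$ and all data are very small.
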